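\documentclass[aps,pra]{revtex4}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}

\title{A short proof of global convergence for diluted iterations in quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We give a short, elementary proof of the theorem of Gon\c{c}alves, Gomes-Ruggiero and Lavor that every limit point of the diluted $R\rho R$ algorithm with Armijo line search is stationary. One formula for the step shows that all stepsizes below an explicit constant are accepted, and a telescoping sum finishes the proof. Singular limit points need no special treatment. In a separate argument, based on the \L{}ojasiewicz inequality, we also show that the whole sequence converges to a maximum likelihood estimate.\\

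\noindent PACS number(s): 03.65.Wj
\end{abstract}
\maketitle

\section{Introduction}

Quantum state tomography reconstructs a density matrix from the outcomes of repeated measurements. A standard choice is the state of maximum likelihood \cite{hradil1997}, and a popular way to compute it is the $R\rho R$ iteration \cite{hradil2004}, which needs only matrix products and never leaves the set of states.

This iteration can cycle. \v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{rehacek2007} therefore diluted it with a stepsize $t$, and studied its convergence when $t$ is optimized exactly at each step. Gon\c{c}alves, Gomes-Ruggiero and Lavor \cite{ggl} replaced the exact search by Armijo backtracking. Their main theorem \cite[Theorem IV.7]{ggl} says that, from any positive definite starting point, every limit point $\rho^*$ satisfies
\begin{equation}\label{stat}
\nabla F(\rho^*)\rho^*=\rho^*=\rho^*\nabla F(\rho^*),
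\end{equation}
where $F$ is the log-likelihood.

Their proof, the only one we know for this algorithm, splits the step into two ascent directions. It studies one of them through an auxiliary quadratic program, deduces that the directions are gradient related, and then invokes a general theorem \cite[Proposition 2.2.1]{bertsekas}. The quadratic program involves the inverse of the iterate, which is a difficulty when the limit point is singular. More recently, Oberender \cite{oberender} extended the exact line search analysis to other objectives and identified the iteration with a factored gradient method. He also showed that a singular solution of (\ref{stat}) need not maximize $F$.

Here we prove the theorem of \cite{ggl} directly, from the Cauchy--Schwarz inequality and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. The proof has no splitting of the step, auxiliary problem, matrix inverse or imported convergence theorem. Its plan, a lower bound on the stepsizes followed by a telescoping sum, is the classical one for gradient methods \cite{armijo,nocedal}, and our measure of nonstationarity is the first-order gain computed in \cite{rehacek2007}. What we add is a pair of inequalities, valid for every stepsize and every rank, that let this plan go through in a few lines.

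Section \ref{setting} fixes the notation, and Section \ref{main} contains the complete proof. Section \ref{opt}, on which that proof does not depend, shows that the limit is also a maximizer. Two examples follow in Section \ref{examples}, and we conclude in Section \ref{final}.

\section{Diluted iterations and the Armijo rule}\label{setting}

Let $\mathcal S$ be the set of $d\times d$ density matrices. Let $E_1,\dots,E_n$ be the POVM elements of the outcomes that were observed, and $f_1,\dots,f_n$ their relative frequencies. Thus $0\preceq E_i\preceq I$, $E_i\neq0$, $f_i>0$ and $\sum_if_i=1$. With $p_i(\rho)=\tr(E_i\rho)$, the log-likelihood and its gradient are
$$
F(\rho)=\sum_if_i\log p_i(\rho),\qquad R(\rho)=\nabla F(\rho)=\sum_i\frac{f_i}{p_i(\rho)}E_i .
$$
We consider only states with all $p_i(\rho)>0$, which include all $\rho\succ0$. For these, $F(\rho)\le0$, $R\succeq0$ and $\tr(R\rho)=1$, where $R=R(\rho)$.

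The diluted step of size $t>0$ leads to
$$
\rho(t)=\frac{(I+tR)\,\rho\,(I+tR)}{\tr\big[(I+tR)\,\rho\,(I+tR)\big]},
$$
which is positive definite if $\rho$ is. Write $\Delta=\rho(t)-\rho$; this is the matrix called $tD$ in \cite{ggl}. For a fixed $\gamma\in(0,1)$, the Armijo rule accepts $t$ when
\begin{equation}\label{armijo}
F(\rho(t))-F(\rho)>\gamma\,\ell,\qquad\text{where}\quad\ell=\tr(R\Delta).
\end{equation}

Finally, with $\norm{\cdot}_F$ the Frobenius norm, put
$$
A=R-I,\qquad v=\tr(A\rho A)=\norm{A\rho^{1/2}}_F^2,\qquad s=\frac t{1+t}.
$$
Then $v=0$ if and only if $A\rho=0$. By taking adjoints, this is equivalent to $\rho$ satisfying (\ref{stat}), and we call such a state \emph{stationary}.

\section{Convergence of the diluted iterations}\label{main}

Since $I+tR=(1+t)(I+sA)$ and $\tr(A\rho)=0$, we have
\begin{equation}\label{step}
\rho(t)=\frac{(I+sA)\rho(I+sA)}{1+s^2v},\qquad
\Delta=\frac{s(A\rho+\rho A)+s^2(A\rho A-v\rho)}{1+s^2v}.
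\end{equation}
The first lemma comes from taking the trace of $\Delta$ against $R$ and against $E_i$.

\begin{lema}\label{bounds}
For all $t>0$ and all $i$,
$$
\ell\ge\frac{sv}{1+s^2v}\qquad\text{and}\qquad\big[\tr(E_i\Delta)\big]^2\le5s\,\ell .
$$
\end{lema}

\begin{proof}
We have $\tr(RA\rho)=\tr(R\rho A)=v$, $\tr(RA\rho A)\ge0$ and $\tr(R\rho)=1$. So (\ref{step}) gives $(1+s^2v)\,\ell\ge2sv-s^2v\ge sv$.

Next, $|\tr(E_iA\rho)|\le\norm{E_i\rho^{1/2}}_F\norm{A\rho^{1/2}}_F\le\sqrt v$, while $\tr(E_iA\rho A)$ and $v\tr(E_i\rho)$ both lie in $[0,v]$. With $u=s\sqrt v$, formula (\ref{step}) and the inequality $(2+u)^2\le5(1+u^2)$ give
$$
\big[\tr(E_i\Delta)\big]^2\le\frac{u^2(2+u)^2}{(1+u^2)^2}\le\frac{5u^2}{1+u^2}\le5s\,\ell .\qedhere
$$
\end{proof}

\begin{lema}\label{accept}
If $v>0$ and $p_i(\rho)\ge m>0$ for all $i$, then (\ref{armijo}) holds whenever $0<t\le\tau:=(1-\gamma)m^2/10$.
\end{lema}

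\begin{proof}
Let $x_i=\tr(E_i\Delta)/p_i(\rho)$ and $x=\max_i|x_i|$, so that $\ell=\sum_if_ix_i\le x$. By Lemma \ref{bounds} and $s\le\tau$, we have $\ell>0$ and
$$
x^2\le\frac{5\tau}{m^2}\,\ell=\frac{1-\gamma}2\,\ell\le\frac x2 .
$$
Hence $x\le1/2$, so $\log(1+x_i)\ge x_i-x_i^2$, and
$$
F(\rho(t))-F(\rho)=\sum_if_i\log(1+x_i)\ge\ell-x^2\ge\frac{1+\gamma}2\,\ell>\gamma\,\ell .\qedhere
$$
\end{proof}

In our notation, the algorithm of \cite{ggl} reads as follows.

\medskip
\noindent{\bf Algorithm 1}

\noindent{\bf Step 0.} Choose $\rho^0\in\mathcal S$ with $\rho^0\succ0$, $t_{\max}>0$, $\gamma\in(0,1)$ and $0<\alpha_0\le\alpha_1<1$. Put $k=0$ and $t_{-1}=t_{\max}$.

\noindent{\bf Step 1.} Stop if $\rho^k$ is stationary. Otherwise put $t=\max\{1,t_{k-1}\}$.

\noindent{\bf Step 2.} While (\ref{armijo}) fails for $\rho=\rho^k$, replace $t$ by any number in $[\alpha_0t,\alpha_1t]$.

\noindent{\bf Step 3.} Put $t_k=t$ and $\rho^{k+1}=\rho^k(t_k)$, increase $k$ by one, and return to Step 1.
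\medskip

\noindent The algorithm has to stop at a stationary iterate, because there $\Delta=0$ and (\ref{armijo}) cannot hold. Any further stopping criterion only truncates the sequence. We write $A_k$, $v_k$, $s_k$ for the values of $A$, $v$, $s$ at $\rho^k$ and $t_k$.

\begin{teo}[Gon\c{c}alves, Gomes-Ruggiero and Lavor]\label{mainteo}
Step 2 of Algorithm 1 always terminates, and every limit point $\rho^*$ of $\{\rho^k\}$ satisfies $\nabla F(\rho^*)\rho^*=\rho^*=\rho^*\nabla F(\rho^*)$.
\end{teo}

\begin{proof}
Accepted steps increase $F$, and every term of $F$ is nonpositive. Therefore $f_i\log p_i(\rho^k)\ge F(\rho^k)\ge F(\rho^0)$, and so
$$
p_i(\rho^k)\ge m:=\min_je^{F(\rho^0)/f_j}\in(0,1]\qquad\text{for all $i$ and $k$.}
$$
By Lemma \ref{accept}, Step 2 rejects only stepsizes larger than $\tau$, so it terminates. It starts from $t\ge1>\tau$, so $t_k\ge\alpha_0\tau$ and $s_k\ge\alpha_0\tau/2$. Now (\ref{armijo}) and Lemma \ref{bounds} give
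\begin{equation}\label{gain}
F(\rho^{k+1})-F(\rho^k)\ge c\,\frac{v_k}{1+v_k},\qquad c=\frac{\gamma\alpha_0\tau}2 .
\end{equation}
The left-hand sides sum to at most $-F(\rho^0)$, so $v_k\to0$ if the sequence is infinite. Since $v$ is continuous on the closed set $\{\rho\in\mathcal S: p_i(\rho)\ge m\text{ for all }i\}$, it vanishes at every limit point.
\end{proof}

\section{Optimality of the limit}\label{opt}

The proof of the main theorem is now complete. This section treats a further question. In \cite{ggl} stationary states are also regarded as maximizers of $F$. The inequality $\log y\le y-1$ gives
$$
F(\sigma)-F(\rho)\le\tr(A\sigma)\qquad\text{for all }\sigma\in\mathcal S,
$$
so $\rho$ is a maximizer when $A\preceq0$. This covers positive definite stationary states, for which $A=0$, but not all singular ones \cite{oberender}. We show that Algorithm 1 never approaches a stationary state that is not a maximizer.

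We use the \L{}ojasiewicz inequality \cite{loj,ama}: \emph{if $\Phi$ is real analytic near a point $Y$ of a Euclidean space, there are $\theta\in(0,1)$ and $C>0$ such that $|\Phi(X)-\Phi(Y)|^\theta\le C\norm{\nabla\Phi(X)}$ for all $X$ near $Y$.} The first half of the proof below is the finite length argument of \cite{ama}, applied in the factored variable used in \cite{oberender}. The second half adapts an idea familiar from the EM algorithm: a violated optimality condition would force exponential growth. A result of the same kind for linear objectives was recently obtained for the Reimpell--Werner iteration \cite{ru}.

\begin{teo}\label{optteo}
Algorithm 1 either stops at a maximizer of $F$ over $\mathcal S$ or converges to one.
\end{teo}

\begin{proof}
All iterates are positive definite, so a stationary iterate is a maximizer. Assume that the sequence is infinite.

\emph{Convergence.} The function $\Phi(X)=F(XX^\dagger)-\tr(XX^\dagger)$ is real analytic on the open set of complex $d\times d$ matrices with all $p_i(XX^\dagger)>0$. Its gradient is $2(R(XX^\dagger)-I)X$. At $X_k=(\rho^k)^{1/2}$ we thus have $\Phi=F(\rho^k)-1$ and $\norm{\nabla\Phi}_F=2\sqrt{v_k}$.

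Let $F_\infty=\lim F(\rho^k)$ and $e_k=F_\infty-F(\rho^k)>0$. The limit points of $\{X_k\}$ form a compact subset of the domain of $\Phi$, on which $\Phi=F_\infty-1$. Cover it by finitely many \L{}ojasiewicz neighborhoods and take the largest of their exponents. We obtain $\theta\in(0,1)$ and $C>0$ with $e_k^\theta\le C\sqrt{v_k}$ for all large $k$. For large $k$ we also have $v_k\le1$, so concavity of $e\mapsto e^{1-\theta}$ and (\ref{gain}) give
$$
e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\,\frac{e_k-e_{k+1}}{e_k^\theta}\ge\frac{(1-\theta)c}{2C}\sqrt{v_k}.
$$
Hence $\sum_k\sqrt{v_k}<\infty$. By (\ref{step}), $\norm{\rho^{k+1}-\rho^k}_F\le2\sqrt{v_k}+2v_k$, so $\rho^k$ converges to some $\rho^*$. Moreover $R$ is Lipschitz where all $p_i\ge m$, so $\sum_k\norm{A_{k+1}-A_k}<\infty$ in the operator norm.

\emph{Optimality.} Suppose that $R(\rho^*)-I$ has an eigenvalue $3\delta>0$. Choose $K$ with $\sum_{k\ge K}\norm{A_{k+1}-A_k}\le\delta$. Then $A_K$ has an eigenvector $y_K$ with eigenvalue at least $2\delta$. Since $\rho^K\succ0$, we can scale it so that $y_Ky_K^\dagger\preceq\rho^K$. For $k\ge K$ define
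$$
M_k=I+s_kA_k\succ0,\qquad y_{k+1}=M_ky_k,\qquad r_k=\frac{y_k^\dagger A_ky_k}{\norm{y_k}^2}.
$$
By (\ref{step}) and induction, $y_ky_k^\dagger\preceq\rho^k\prod_{j=K}^{k-1}(1+v_j)$. As $\sum_jv_j<\infty$, the vectors $y_k$ are bounded.

On the other hand, the moments $\mu_j=y_k^\dagger M_k^jy_k$ satisfy $\mu_1/\mu_0\le\mu_2/\mu_1\le\mu_3/\mu_2$ by Cauchy--Schwarz. Comparing the outer ratios gives $y_{k+1}^\dagger A_ky_{k+1}\ge r_k\norm{y_{k+1}}^2$, the usual monotonicity of the power method. Thus $r_{k+1}\ge r_k-\norm{A_{k+1}-A_k}$, and $r_k\ge\delta$ for all $k\ge K$. It follows that
$$
\frac{\norm{y_{k+1}}}{\norm{y_k}}=\sqrt{\frac{\mu_2}{\mu_0}}\ge\frac{\mu_1}{\mu_0}=1+s_kr_k\ge1+\frac{\alpha_0\tau\delta}2,
$$
which contradicts boundedness. Therefore $R(\rho^*)-I\preceq0$, and $\rho^*$ is a maximizer.
\end{proof}

\section{Illustrative examples}\label{examples}

The first example is the one on which the undiluted iteration cycles \cite{rehacek2007}: $E_1=\diag(1,0)$, $E_2=\diag(0,1)$, $f=(1/3,2/3)$ and $\rho^0=I/2$. Here $m=1/8$, so all stepsizes up to $(1-\gamma)/640$ are accepted throughout the run. This guarantee is conservative. At the first iteration, $t=1$ gives $\rho^0(1)=\diag(25,49)/74$ and $\ell=4/37$, and $F$ increases by about $0.0566$. This step is therefore accepted for every $\gamma\le1/2$.

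The second example, in the spirit of \cite{oberender}, separates the two theorems. Take $E_1=\diag(2/3,1/3)$, $E_2=I-E_1$ and $f=(1/2,1/2)$. At $\rho=\diag(1,0)$ we find $R=\diag(1,5/4)$, so $\rho$ is stationary. However, $F(\rho)=\frac12\log\frac29<\frac12\log\frac14=F(I/2)$. By Theorem \ref{optteo}, no run from a positive definite state has this $\rho$ as a limit point.

\section{Final remarks}\label{final}

The global convergence theorem of \cite{ggl} follows from formula (\ref{step}) and two short lemmas. The proof uses no upper bound on the stepsizes, and it needs $\rho^0\succ0$ only to ensure that $F(\rho^0)$ is finite. It is also quantitative: summing (\ref{gain}) shows that some $k<N$ has $v_k/(1+v_k)\le|F(\rho^0)|/(cN)$, although the constant $c$ can be very small. Full rank of the starting point matters only in Theorem \ref{optteo}, where it turns stationarity into optimality.

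\begin{thebibliography}{99}
\bibitem{hradil1997} Z. Hradil, Phys. Rev. A {\bf 55}, R1561 (1997).
\bibitem{hradil2004} Z. Hradil, J. \v{R}eh\'a\v{c}ek, J. Fiur\'a\v{s}ek and M. Je\v{z}ek, in \emph{Quantum State Estimation}, Lect. Notes Phys. {\bf 649} (Springer, 2004), pp. 59--112.
\bibitem{rehacek2007} J. \v{R}eh\'a\v{c}ek, Z. Hradil, E. Knill and A. I. Lvovsky, \emph{Diluted maximum-likelihood algorithm for quantum tomography}, Phys. Rev. A {\bf 75}, 042108 (2007).
\bibitem{ggl} D. S. Gon\c{c}alves, M. A. Gomes-Ruggiero and C. Lavor, \emph{Global convergence of diluted iterations in maximum-likelihood quantum tomography}, Quantum Inf. Comput. {\bf 14}, 966 (2014). Numbering follows arXiv:1306.3057.
\bibitem{bertsekas} D. P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed. (Athena Scientific, 1999).
\bibitem{oberender} F. Oberender, \emph{On spurious fixed points in iterative maximum likelihood reconstruction for quantum tomography}, arXiv:2508.14549 (2025).
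\bibitem{armijo} L. Armijo, Pacific J. Math. {\bf 16}, 1 (1966).
\bibitem{nocedal} J. Nocedal and S. J. Wright, \emph{Numerical Optimization} (Springer, 1999).
\bibitem{loj} S. \L{}ojasiewicz, \emph{Ensembles semi-analytiques} (IH\'ES, 1965).
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. {\bf 16}, 531 (2005).
\bibitem{ru} S. Ru, B. Li, W. Gao and L. Jiang, \emph{Generalized Reimpell--Werner iteration}, arXiv:2609.40203 (2026).
\end{thebibliography}

\end{document}
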